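\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\mA}{\mathbb{A}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\keywords{Robust control theory, $\nu$-metric, diffusion equation, Euler's sine product}
\subjclass[2010]{Primary 93D21; Secondary 93B36, 30H05}

\title[A short proof of a $\nu$-metric bound]{A short proof of a $\nu$-metric bound for the diffusion equation with\\ boundary control and point observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the diffusion equation on the unit interval, insulated at $0$ and with Neumann control at $1$, the $\nu$-distance between the plants observed at any two points $a,b\in(0,1)$ is shown to be at most $\frac12|a^2-b^2|$. The argument, based on Euler's product for $\sinh$, gives a short proof of Sasane's local theorem for these plants, with its original constants.
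\end{abstract}

\maketitle

\section{Introduction}

\noindent This note gives a short proof of the main theorem of Sasane \cite[Theorem~4.5]{Sas25}, which estimates how far a plant governed by the diffusion equation moves in the $\nu$-metric when its sensor is displaced.

Let $H^\infty$ be the algebra of bounded holomorphic functions on $\mC_+=\{s\in\mC:\re s>0\}$. Its elements represent stable systems, and their quotients represent plants that may be unstable. The $\nu$-metric $d$ measures model error in a way suited to feedback: a stabilising controller for $p$ also works for each plant whose distance from $p$ is less than the stability margin. The metric is due to Vinnicombe \cite{Vin} for rational plants. Ball and Sasane \cite{BalSas} gave an abstract version, and the case of $H^\infty$ was treated in \cite{Sas0,FreSas}. We use the definition from \cite{Sas}, in which the coprime factors need not be normalised. It sets $d$ equal to a chordal distance $\kappa$ when an index condition holds, and to $1$ otherwise.

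\smallskip

\noindent{\bf Motivation.} Let $p_a$ be the transfer function of a rod heated at one end and observed at $a\in(0,1)$. It is proved in \cite{Sas25} that, for $b$ in an explicit neighbourhood of $a$, the index condition holds and $d(p_a,p_b)\le C_a|a-b|$. That proof, the only earlier one we know, obtains a coprime factorisation $p_a=n_a/d_a$ with the help of the corona theorem. It then estimates $\|n_a-n_b\|_\infty$ and $\|d_a-d_b\|_\infty$, each by a case analysis, and divides by a lower bound for $(|n_a|^2+|d_a|^2)^{1/2}$.

Most of this work can be avoided, because although $p_a$ and $p_b$ are unstable, their {\em difference} is stable. We estimate $p_b-p_a$ and the {\em ratio} $d_b/d_a$. Both estimates come from a single monotonicity property of $\sinh$, which can be read off from Euler's product.

\smallskip

\noindent{\bf Contributions.} We obtain:
\begin{itemize}
\item the index condition and the bound $d(p_a,p_b)\le\frac12|a^2-b^2|$ for all $a,b\in(0,1)$ (Theorem~\ref{thm_main});
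\item both parts of \cite[Theorem~4.5]{Sas25}, with unchanged hypotheses and constants (Corollary~\ref{cor_sasane}).
\end{itemize}
The proofs need neither the corona theorem nor Lipschitz estimates for the factors, and they assume no result of \cite{Sas25}. We do take from that paper the factors $n_a,d_a$, and the ideas of examining their limits at $0$ and $\infty$ and of differentiating with respect to the sensor position. Bounding the chordal distance by the modulus of the difference is a familiar device for stable plants.

The note is arranged as follows.
\begin{itemize}
\item Section~\ref{sec_metric} contains the definition of the $\nu$-metric.
\item Section~\ref{sec_system} introduces the plants and their factors.
\item Section~\ref{sec_proof} contains the proofs and a numerical comparison.
\end{itemize}

\section{The $\nu$-metric: $H^\infty$ case}
\label{sec_metric}

\noindent Let $\overline{\mC_+}=\{s\in\mC:\re s\ge0\}$ and $K=\overline{\mC_+}\cup\{\infty\}$. Through the map $s\mapsto\zeta=\frac{s-1}{s+1}$, we identify $\mC_+$ with the open unit disc $\mD$, and $K$ with the closed disc.

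The following definitions are from \cite{FreSas,Sas}. Put $\mA_r=\{\zeta:r<|\zeta|<1\}$. The commutative $C^*$-algebra $\calB=\varinjlim \mathrm{C}_{\mathrm b}(\mA_r)$ consists of the bounded continuous functions defined on some $\mA_r$, where two functions are identified if their difference tends to $0$ uniformly as $|\zeta|\to1$. The involution $g\mapsto g^*$ is complex conjugation. The index $\iota(g)$ of an invertible $g\in\calB$ is the winding number about $0$ of $g$ along $|\zeta|=r$, for $r$ close to $1$.

A factorisation $p_j=n_j/d_j$ over $H^\infty$ is {\em coprime} if $n_jx+d_jy=1$ for some $x,y\in H^\infty$. Given coprime factorisations of $p_1$ and $p_2$, set
$$
f=n_1^*n_2+d_1^*d_2,\qquad
\chi=\frac{|n_1d_2-n_2d_1|}{\sqrt{|n_1|^2+|d_1|^2}\,\sqrt{|n_2|^2+|d_2|^2}}.
$$
The {\em chordal distance} $\kappa(p_1,p_2)$ is the supremum, over the characters $\varphi$ of $\calB$, of the expression $\chi$ with $\varphi(n_j),\varphi(d_j)$ in place of $n_j,d_j$. The {\em index condition} is that $f$ is invertible in $\calB$ and $\iota(f)=0$. Finally,
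$$
d(p_1,p_2)=\begin{cases}\kappa(p_1,p_2)&\text{if the index condition holds},\\ 1&\text{otherwise}.\end{cases}
$$
Our factors will be continuous on $K$, so the following standard observation is all that we need.

\begin{lemma}
\label{lem_disc}
Suppose that the coprime factors $n_1,d_1,n_2,d_2$ extend continuously to $K$, and that $f$ has no zero in $K$. Then the index condition holds, and $d(p_1,p_2)=\kappa(p_1,p_2)\le\max_K\chi$.
\end{lemma}

\begin{proof}
The function $1/f\in \mathrm{C}(K)$ is an inverse of $f$ in $\calB$. Shrinking the circle $|\zeta|=r$ to a point shows that $\iota(f)=0$. The denominator of $\chi$ is at least $|f|>0$, so $\chi$ is continuous on $K$. A character of $\calB$ induces a character of $\mathrm{C}(K)$, and every character of $\mathrm{C}(K)$ is evaluation at a point of $K$ \cite[\S11.13]{Rud}. Hence $\kappa(p_1,p_2)\le\max_K\chi$.
\end{proof}

\section{Control system}
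\label{sec_system}

\noindent For $a\in(0,1)$, the system studied in \cite{Sas25} has input $u$ and output $y$ related by
$$
\begin{gathered}
w_t=w_{xx}\quad(0<x<1,\ t>0),\qquad w(x,0)=0,\\
w_x(0,t)=0,\qquad w_x(1,t)=u(t),\qquad y(t)=w(a,t).
\end{gathered}
$$
Background on transfer functions of such systems can be found in \cite{CurMor}. From now on, $z=\sqrt{s}$ is the principal square root, and
$$
\Omega=\overline{\mC_+}\setminus\{0\}=K\setminus\{0,\infty\}.
$$
For $s\in\Omega$ we have $\re z\ge|z|/\sqrt2>0$, so $\sinh(\alpha z)$ and $\cosh(\alpha z)$ are nonzero for every $\alpha>0$. The transfer function and its factors from \cite{Sas25} are
$$
p_a(s)=\frac{\cosh(az)}{z\sinh z},\quad
n_a(s)=\frac{\sinh(az)}{(1+z)\sinh z},\quad
d_a(s)=\frac{z\tanh(az)}{1+z}.
$$
All three are holomorphic in $\mC_+$, and continuous and zero-free on $\Omega$. They satisfy $n_a=p_ad_a$. We write $S_a=|n_a|^2+|d_a|^2$.

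\section{Estimation of the $\nu$-metric $d(p_a,p_b)$}
\label{sec_proof}

\noindent Euler's product $\sinh v=v\prod_{k\ge1}\bigl(1+\frac{v^2}{k^2\pi^2}\bigr)$, valid for all $v\in\mC$ (see \cite[Chapter~5, \S2]{Ahl}), gives
$$
\left|\frac{\sinh(\alpha z)}{\alpha z}\right|=\prod_{k=1}^\infty\left|1+\frac{\alpha^2s}{k^2\pi^2}\right|\qquad(s\in\Omega,\ \alpha>0).
$$
Since $\re s\ge0$, each factor is at least $1$ and increases with $\alpha$. Therefore, on $\Omega$,
\begin{equation}
\label{eq_euler}
\left|\frac{\sinh(\alpha z)}{\sinh z}\right|\le\alpha\quad(0<\alpha\le1),\qquad
\left|\frac{\alpha z}{\sinh(\alpha z)}\right|\le1\quad(\alpha>0).
\end{equation}

\begin{proposition}
\label{prop_est}
Let $a,b\in(0,1)$. At each point of $\Omega$,
$$
|p_b-p_a|\le\tfrac12|a^2-b^2|,\qquad\text{and}\qquad d_b=e^hd_a\ \text{ with }\ |h|\le|\log(b/a)|.
$$
\end{proposition}

\begin{proof}
By \eqref{eq_euler}, for $0<\alpha<1$,
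$$
\left|\frac{\partial p_\alpha}{\partial\alpha}\right|=\left|\frac{\sinh(\alpha z)}{\sinh z}\right|\le\alpha,\qquad
\left|\frac1{d_\alpha}\frac{\partial d_\alpha}{\partial\alpha}\right|=\left|\frac{2z}{\sinh(2\alpha z)}\right|\le\frac1\alpha.
$$
Integrate from $a$ to $b$, taking $h=\int_a^b\frac{2z}{\sinh(2\alpha z)}\,\mathrm{d}\alpha$.
\end{proof}

\begin{proposition}
\label{prop_coprime}
For $a\in(0,1)$, the pair $(n_a,d_a)$ extends continuously to $K$, with the values $(a,0)$ at $0$ and $(0,1)$ at $\infty$. Moreover, $p_a=n_a/d_a$ is a coprime factorisation over $H^\infty$.
\end{proposition}

\begin{proof}
The limit at $0$ is clear from the formulas. As $s\to\infty$ in $\Omega$, we have $|n_a|\le a/|1+z|\to0$ by \eqref{eq_euler}, and $d_a\to1$ because $\re z\to\infty$. As $K$ is compact, $n_a,d_a\in H^\infty$.

On $\Omega$ we have $\int_0^1p_\alpha\,\mathrm{d}\alpha=1/s$, so $|p_a-1/s|\le\frac12$ by Proposition~\ref{prop_est}. Since $\re(1/s)\ge0$, it follows that $p_a\ne-1$. Thus $n_a+d_a=(p_a+1)d_a$ has no zero in $\Omega$, and it is also nonzero at $0$ and $\infty$. Hence $x=y=1/(n_a+d_a)$ belongs to $H^\infty$ and solves $n_ax+d_ay=1$.
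\end{proof}

\noindent In control terms, the last paragraph shows that unit negative feedback stabilises $p_a$. For observation on the controlled boundary, stabilisation of the heat equation by proportional feedback is proved in \cite{ReiSel}.

\begin{theorem}
\label{thm_main}
Let $a,b\in(0,1)$ and $f=n_a^*n_b+d_a^*d_b$. Then $f$ is invertible in $\calB$, $\iota(f)=0$, and
$$
d(p_a,p_b)=\kappa(p_a,p_b)\le\tfrac12|a^2-b^2|.
$$
If in addition $|a-b|\le\frac a4$, then $\re f\ge\frac12S_a$ on $K$.
\end{theorem}

\begin{proof}
On $\Omega$ we have $f=d_a^*d_b(1+p_a^*p_b)$ and $S_a=|d_a|^2(1+|p_a|^2)>0$. So, with $h$ as in Proposition~\ref{prop_est},
\begin{equation}
\label{eq_f}
f=S_a\,e^h(1+q),\qquad\text{where}\quad q=\frac{p_a^*\,(p_b-p_a)}{1+|p_a|^2}.
\end{equation}
By the same proposition, $|q|\le\frac12|p_b-p_a|\le\frac12|a-b|<1$. Thus $f$ has no zero in $\Omega$. Also $f(0)=ab$ and $f(\infty)=1$ by Proposition~\ref{prop_coprime}, so Lemma~\ref{lem_disc} applies. It gives the first assertions, because on the dense subset $\Omega$ of $K$,
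$$
\chi=\frac{|p_a-p_b|}{\sqrt{1+|p_a|^2}\,\sqrt{1+|p_b|^2}}\le|p_a-p_b|\le\tfrac12|a^2-b^2|.
$$

If $|a-b|\le\frac a4$, then $e^{|h|}\le\max\{\frac ab,\frac ba\}\le\frac43$ and $|q|\le\frac18$. By \eqref{eq_f},
$$
\left|\frac f{S_a}-1\right|\le|e^h-1|+|e^hq|\le e^{|h|}(1+|q|)-1\le\frac43\cdot\frac98-1=\frac12.
$$
Hence $\re f\ge\frac12S_a$ on $\Omega$, and by continuity on $K$.
\end{proof}

\noindent The function $S_a$ is continuous and positive on the compact set $K$, so it has a positive lower bound. The theorem of \cite{Sas25} now follows for any choice of this bound.

\begin{corollary}[{\cite[Theorem~4.5]{Sas25}}]
\label{cor_sasane}
Let $a\in(0,1)$, let $\delta_a>0$ satisfy $S_a\ge\delta_a$ on $\overline{\mC_+}$, and put $\Lambda_a=\sqrt{4+8/a^2}$. If $b\in(0,1)$ and
$$
|a-b|\le\min\Big\{\frac a2,\frac{\sqrt{\delta_a}}{2\Lambda_a}\Big\},
$$
then, with $f=n_a^*n_b+d_a^*d_b$,
\begin{enumerate}
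\item $\re f\ge\delta_a/2$ on $i\mR$, $f$ is invertible in $\calB$, and $\iota(f)=0$;
\item $d(p_a,p_b)=\kappa(p_a,p_b)\le\dfrac{\Lambda_a}{\sqrt{\delta_a}}\,|a-b|$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\delta_a\le S_a(0)=a^2$ and $\Lambda_a\ge2$. Thus $|a-b|\le\frac a4$ and $\frac12(a+b)\le1\le\Lambda_a/\sqrt{\delta_a}$. Both parts follow from Theorem~\ref{thm_main}.
\end{proof}

\noindent{\bf Numerical example.} For $a=\frac12$, the table compares our bound with the values of $d$ computed numerically in \cite{Sas25}.

\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$b$ & $0.3$ & $0.4$ & $0.6$ & $0.7$ & $0.75$ & $0.8$\\ \hline
$d(p_{1/2},p_b)$ & $0.0698$ & $0.0393$ & $0.0479$ & $0.1040$ & $0.1350$ & $0.1678$\\ \hline
$\frac12|\frac14-b^2|$ & $0.0800$ & $0.0450$ & $0.0550$ & $0.1200$ & $0.1563$ & $0.1950$\\ \hline
\end{tabular}
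\end{center}

\smallskip

\noindent In each column the bound exceeds the reported value by less than $17\%$. None of these $b$ is covered by Corollary~\ref{cor_sasane}, whose hypothesis forces $|b-\frac12|\le\frac1{24}$, and in \cite{Sas25} the index condition was checked for them numerically. Theorem~\ref{thm_main} proves it in all these cases.

\begin{thebibliography}{99}

\bibitem{Ahl}
L.V. Ahlfors. {\em Complex Analysis}. Third edition, McGraw-Hill, 1979.

\bibitem{BalSas}
J.A. Ball and A.J. Sasane. Extension of the $\nu$-metric. {\em Complex Analysis and Operator Theory}, 6:65--89, 2012.

\bibitem{CurMor}
R. Curtain and K. Morris. Transfer functions of distributed parameter systems: a tutorial. {\em Automatica}, 45:1101--1116, 2009.

\bibitem{FreSas}
M. Frentz and A. Sasane. Reformulation of the extension of the $\nu$-metric for $H^\infty$. arXiv:1210.0402, 2012.

\bibitem{ReiSel}
T. Reis and T. Selig. Zero dynamics and root locus for a boundary controlled heat equation. {\em Mathematics of Control, Signals, and Systems}, 2015. doi:10.1007/s00498-015-0143-4.

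\bibitem{Rud}
W. Rudin. {\em Functional Analysis}. Second edition, McGraw-Hill, 1991.

\bibitem{Sas0}
A. Sasane. Extension of the $\nu$-metric for stabilizable plants over $H^\infty$. {\em Mathematical Control and Related Fields}, 2:29--44, 2012.

\bibitem{Sas}
A. Sasane. A refinement of the generalized chordal distance. arXiv:1304.5911, 2013.

\bibitem{Sas25}
A. Sasane. A new $\nu$-metric computational example for the diffusion equation with boundary control and point observation. arXiv:2512.11428, 2025.

\bibitem{Vin}
G. Vinnicombe. Frequency domain uncertainty and the graph topology. {\em IEEE Transactions on Automatic Control}, 38:1371--1383, 1993.

\end{thebibliography}

\end{document}
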